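\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\bM}{\overline{\mathcal M}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exponentially convergent iterative minimization\\ on a mixture family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The em algorithm and the Arimoto-Blahut algorithm are instances of one iterative algorithm on a mixture family, due to Hayashi.
Its main convergence theorem assumes two inequalities in a Kullback-Leibler neighborhood of an unknown distribution, and needs $R/\epsilon$ iterations for the normalized error $\epsilon$, where $R$ is the initial divergence.
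We show that $O(d\log(2+R/\epsilon))$ iterations suffice under exactly the same assumptions, where $d$ is the dimension of the family.
To achieve this, we apply the update to a weighted barycenter instead of the previous iterate, and prove that this barycenter stays in the unknown neighborhood.
The order $d\log(1/\epsilon)$ is optimal for deterministic algorithms on every mixture family.
We also give a version based on approximately solved convex programs, a version for the em problem in which $d$ is replaced by the dimension of the model, and a quantum version.
\end{abstract}

\section{Introduction}
Many quantities in information theory and machine learning are minima over distributions with linear constraints.
Two classical methods for them are the Arimoto-Blahut algorithm \cite{Arimoto,Blahut} and the em algorithm \cite{Amari}.
Extending the paper \cite{RISB}, Hayashi \cite{H} unified both as one iteration on a mixture family, with a parameter $\gamma>0$.
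His main theorem \cite[Theorem 2]{H} bounds the error after $t$ iterations by $\gamma D(P^0\|P^{(1)})/t$, where $P^{(1)}$ is the initial value and $P^0$ is the target.
Its assumptions are weak.
The objective function need not be convex, and the update direction need not be its gradient.
Moreover, the assumptions concern only a neighborhood of $P^0$ that contains $P^{(1)}$, so that local minimizers are covered.

Later studies widened the scope of the $1/t$ bound.
The papers \cite{HL,HB} extended it to quantum states and to Bregman divergences.
The paper \cite{HSF} identified the iteration with mirror descent when the assumptions hold for all pairs of points, and the paper \cite{LH} clarified when the two methods differ.
Exponential convergence is known under a condition of strong convexity type \cite[Theorem 3]{H}, \cite{RISB,HSF}, or near a nondegenerate optimizer with constants that depend on the instance \cite{Arimoto,HanLi}.
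In the opposite direction, the paper \cite{AO} showed that no deterministic first-order method beats the order $1/t$ when the dimension is $\Omega(t^2)$.
Hence a better order has to involve the dimension.

The standard tools for dimension-dependent rates are cutting-plane methods, such as the center of gravity method \cite{Levin,Newman,NY} and the inscribed ellipsoid method \cite{TKE}.
Methods of this kind also handle star-convex functions \cite{LV} and maps that are nonexpansive toward their fixed points \cite{BST}.
However, they start from a known region on which every cut is correct.
The assumptions of \cite{H} provide no such region.
The center and the radius of the neighborhood are unknown, and $P^{(1)}$ may lie on its boundary.
One evaluation outside it may produce a cut that removes $P^0$.
In addition, the assumptions contain no Lipschitz constant and no bound on the range of the objective function.

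In this paper, we overcome both difficulties.
We construct a center that is deep enough to remove a constant fraction of a volume in each step, and whose divergence from \emph{every} remaining candidate for $P^0$ is controlled.
We cut with the likelihood ratio of one update, which removes the need for bounds on the objective function.
As a result, under the assumptions of \cite[Theorem 2]{H} and no others, the number of iterations for the error $\gamma\epsilon$ falls from
\[
\frac{R}{\epsilon}\qquad\text{to}\qquad 2.2\,(d+1)\log\frac{2R^2}{\epsilon^2},
\qquad R:=D(P^0\|P^{(1)}),
\]
where $d$ is the dimension of the mixture family.
The price is the computation of the center, which needs no evaluation of the objective function.

Section \ref{S2} gives the algorithm, its approximated version, and a matching lower bound.
Section \ref{S3} treats the em problem, and Section \ref{S4} treats quantum states.
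The longer proofs are placed in the appendices.

\section{General setting}\label{S2}
\subsection{Algorithm with exact iteration}
Let $\cX$ be a finite set, and write $P[f]:=\sum_xP(x)f(x)$, also for unnormalized $P$.
Let $1,f_1,\ldots,f_k$ be linearly independent functions on $\cX$.
The mixture family $\cM$ consists of the distributions $P$ with full support and $P[f_i]=a_i$ for $i=1,\ldots,k$.
We assume that it is nonempty and that its dimension $d=|\cX|-1-k$ is positive.
Its closure $\bM$ is a polytope.
Interiors and volumes are taken in the affine hull, logarithms are natural, and $D$ is the Kullback-Leibler divergence.

Given a map $\Psi$ from $\cM$ to functions on $\cX$, we minimize $\cG(P):=P[\Psi[P]]$.
For $\gamma>0$, put
\[
J_\gamma(P,Q):=\gamma D(P\|Q)+P[\Psi[Q]],\qquad
\cF[Q]:=\argmin_{P\in\cM}J_\gamma(P,Q).
\]
That is, $\cF[Q]$ is the $e$-projection to $\cM$ of the distribution proportional to $Qe^{-\Psi[Q]/\gamma}$.
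The Pythagorean theorem gives \cite[Lemma 1]{H}
\begin{equation}\label{Pyth}
J_\gamma(P,Q)=J_\gamma(\cF[Q],Q)+\gamma D(P\|\cF[Q])
\end{equation}
for $P,Q\in\cM$, and hence for $P\in\bM$ by continuity.

For $\delta\in(0,\infty]$, let $U(P^0,\delta):=\{Q\in\cM\mid D(P^0\|Q)\le\delta\}$.
The conditions of \cite{H} can be written as follows.
\begin{description}
\item[(A0)] $\cG(\cF[Q])\ge\cG(P^0)$ for all $Q\in U(P^0,\delta)$.
\item[(A1)] $\cG(\cF[Q])\le J_\gamma(\cF[Q],Q)$ for all $Q\in U(P^0,\delta)$.
\item[(A2)] $P^0[\Psi[Q]]\le\cG(P^0)$ for all $Q\in U(P^0,\delta)$.
\end{description}
In terms of $D_\Psi(P\|Q):=P[\Psi[P]-\Psi[Q]]$, the last two are $D_\Psi(\cF[Q]\|Q)\le\gamma D(\cF[Q]\|Q)$ and $D_\Psi(P^0\|Q)\ge0$.
We also allow $P^0$ to be a boundary point of $\bM$.
In that case, $\cG(P^0)$ denotes any real number for which (A2) holds, typically the limiting value of $\cG$.

Under (A1), (A2) and $R:=D(P^0\|P^{(1)})\le\delta$, the result \cite[Theorem 2]{H} states that the iteration $P^{(t+1)}=\cF[P^{(t)}]$ either goes below $\cG(P^0)$, or stays in $U(P^0,\delta)$ and satisfies
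\begin{equation}\label{old}
\cG(P^{(t+1)})-\cG(P^0)\le\gamma R/t .
\end{equation}
For this iteration, the order $1/t$ is the true worst case even when $d=1$.
Indeed, for $\cX=\{0,1\}$, $\Psi[P](x)=\gamma x/t$ and uniform $P^{(1)}$, we have $\cG(P^{(t+1)})-\inf\cG=\gamma/((1+e)t)$.
We therefore keep the map $\cF$ and change the points to which it is applied.

Define the normalized error $\Delta(Q):=(\cG(\cF[Q])-\cG(P^0))/\gamma$.
We use (A1) and (A2) only through the following inequality, which also underlies the proof of \eqref{old} in \cite{H}.

\begin{lemma}\label{L1}
Under (A1) and (A2), every $Q\in U(P^0,\delta)$ satisfies
\[
P^0\Big[\log\frac{\cF[Q]}{Q}\Big]=D(P^0\|Q)-D(P^0\|\cF[Q])\ge\Delta(Q).
\]
\end{lemma}
\begin{proof}
Put $P=P^0$ in \eqref{Pyth}.
By (A2), the left side is at most $\gamma D(P^0\|Q)+\cG(P^0)$.
By (A1), the right side is at least $\cG(\cF[Q])+\gamma D(P^0\|\cF[Q])$.
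\end{proof}

Next we introduce the center.
Fix $A\in\cM$ and $\epsilon>0$.
For a $d$-dimensional compact convex set $K\subset\bM$, define
\begin{equation}\label{center}
w(P):=\epsilon+D(P\|A),\qquad
\mathcal C[K]:=\frac{\int_KP\,w(P)^{-(d+2)}\,dP}{\int_Kw(P)^{-(d+2)}\,dP},
\end{equation}
where $dP$ is the Lebesgue measure.
The weight is positive, so $\mathcal C[K]$ is an interior point of $K$ and belongs to $\cM$.
The function $w$ is continuous and convex on $\bM$.
For $P\in\cM$ and $P'\in\bM$, direct calculation gives
\begin{equation}\label{three}
\langle\nabla w(P),P-P'\rangle=D(P\|A)+D(P'\|P)-D(P'\|A).
\end{equation}
The next lemma is the key to this paper. It does not require $A\in K$.

\begin{lemma}\label{L2}
Every $P'\in K$ satisfies $D(P'\|\mathcal C[K])\le D(P'\|A)+\epsilon$.
\end{lemma}
\begin{proof}
Let $\mathbb E$ be the expectation over $P\in K$ with density proportional to $w^{-(d+2)}$.
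For $\lambda\in(0,1)$, put $P_\lambda:=(1-\lambda)P+\lambda P'$ and $q_\lambda(P):=(w(P)-w(P_\lambda))/\lambda$.
The map $P\mapsto P_\lambda$ sends $K$ into $K$ and has Jacobian $(1-\lambda)^d$. Hence
\[
\int_Kw(P_\lambda)^{-(d+1)}dP\le(1-\lambda)^{-d}\int_Kw(P)^{-(d+1)}dP .
\]
The convexity of $u\mapsto u^{-(d+1)}$ gives
\[
w(P_\lambda)^{-(d+1)}\ge w(P)^{-(d+1)}+(d+1)\lambda\,q_\lambda(P)\,w(P)^{-(d+2)} .
\]
Combining the two inequalities, we obtain
\[
(d+1)\,\mathbb E\,q_\lambda\le\frac{(1-\lambda)^{-d}-1}{\lambda}\,\mathbb E\,w .
\]
Since $w$ is convex, $q_\lambda(P)$ is at least the bounded function $w(P)-w(P')$, and it increases to \eqref{three} as $\lambda\downarrow0$ for every $P\in\cM$.
Monotone convergence yields
\[
\mathbb E\,D(P\|A)+\mathbb E\,D(P'\|P)-D(P'\|A)\le\frac{d}{d+1}\,\mathbb E\,w\le\epsilon+\mathbb E\,D(P\|A).
\]
Finally, $D(P'\|\mathcal C[K])\le\mathbb E\,D(P'\|P)$ by Jensen's inequality.
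\end{proof}

Algorithm \ref{AL} first performs one ordinary update.
Unless this update is already accurate, it gains the amount $\epsilon$ that Lemma \ref{L2} loses.
Each iteration uses one $e$-projection and two evaluations of $\Psi$, one for $\cF[Q_t]$ and one for $\cG(\cF[Q_t])$.
None of $P^0$, $\delta$, $R$ and $\cG(P^0)$ is an input.

\begin{algorithm}[ht]
\caption{Minimization of $\cG$ with weighted centers}\label{AL}
\begin{algorithmic}
\STATE Input $\Psi$, $\gamma>0$, $\epsilon>0$, $P^{(1)}\in\cM$, and the number $T$ of iterations.
\STATE Set $Q_0:=P^{(1)}$, $A:=\cF[Q_0]$, and $K_1:=\bM$.
\FOR{$t=1,\ldots,T$}
\STATE $Q_t:=\mathcal C[K_t]$,\quad $h_t:=\cF[Q_t]/Q_t$,\quad $K_{t+1}:=\{P\in K_t\mid P[h_t]\ge1\}$.
\ENDFOR
\STATE Output a minimizer $P_f$ of $\cG$ among $\cF[Q_0],\ldots,\cF[Q_T]$.
\end{algorithmic}
\end{algorithm}

Since $Q_t[h_t]=1$ and $Q_t$ is interior to $K_t$, every $K_t$ is a $d$-dimensional polytope.
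Thus the algorithm is always well defined.

\begin{theorem}\label{T1}
Assume (A1), (A2) and $R:=D(P^0\|P^{(1)})\le\delta$. Put $\rho:=(1-1/e)^{1/(d+1)}$.
Then Algorithm \ref{AL} satisfies at least one of the following.
\begin{description}
\item[(i)] $\cG(P_f)<\cG(P^0)$, or the first update already satisfies $\Delta(Q_0)<\epsilon$.
\item[(ii)] All $Q_t$ and $\cF[Q_t]$ with $0\le t\le T$ belong to $U(P^0,R)\subset U(P^0,\delta)$, and
\begin{equation}\label{main}
\cG(P_f)-\cG(P^0)\le\frac{2\gamma R^2}{\epsilon}\,\rho^T .
\end{equation}
\end{description}
If (A0) holds and $\Delta(Q_0)\ge\epsilon$, then (ii) holds.
In every case,
\begin{equation}\label{count}
\cG(P_f)-\cG(P^0)\le\gamma\epsilon\qquad\text{whenever}\qquad T\ge2.2\,(d+1)\log\frac{2R^2}{\epsilon^2}.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{AB}.
When an upper bound $\bar R\ge R$ is available, the choice $\epsilon=\sqrt2\,\bar R\rho^{T/2}$ gives
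\[
\cG(P_f)-\cG(P^0)\le\sqrt2\,\gamma\bar R\,(1-1/e)^{T/(2d+2)} .
\]
This is smaller than $\gamma\bar R/T$ once $T$ exceeds a constant times $d\log(d+1)$.
For smaller $T$, one retains \eqref{old} by running the original iteration alongside.

\begin{remark}
The exponential bound \cite[Theorem 3]{H} assumes $D_\Psi(P^0\|Q)\ge\beta D(P^0\|Q)$, and its rate $1-\beta/\gamma$ degenerates as $\beta\to0$.
Theorem \ref{T1} allows $\beta=0$, and its rate does not depend on $\Psi$.
Its volume argument is that of the center of gravity method \cite{Levin,Newman}, applied to a convex body of unnormalized measures.
A projective embedding together with a proximal term was used earlier for analytic centers in \cite{NV}.
To our knowledge, the new elements are Lemma \ref{L2}, which makes local assumptions sufficient, and the analysis of the cut $P[h_t]\ge1$.
\end{remark}

\subsection{Algorithm with approximated iteration}
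The integrals in \eqref{center} are hard to compute for large $d$.
We now replace them by a convex program, which may be solved inexactly.
For a nondegenerate ellipsoid $E\subset\bM$ with center $c(E)$, define
\begin{equation}\label{Lam}
\Lambda(E):=\log\vol E-2d\log w(c(E)),\qquad \Lambda^*(K):=\max_{E\subset K}\Lambda(E).
\end{equation}
Without the second term, this is the criterion of \cite{TKE}.
The second term keeps the center in the unknown neighborhood.

\begin{theorem}\label{T2}
Assume (A1), (A2), $R\le\delta$ and $\epsilon\le1/2$.
In Algorithm \ref{AL}, let $Q_t$ for $t\ge1$ be the center of any ellipsoid $E_t\subset K_t$ with $\Lambda(E_t)\ge\Lambda^*(K_t)-(\epsilon/12)^2$.
If
\[
T>64\,d\log\big[(1+1/\epsilon)(1+R/\epsilon)^2\big],
\]
then $\Delta(Q_t)<\epsilon$ for some $t\le T$, so that $\cG(P_f)-\cG(P^0)<\gamma\epsilon$.
Up to and including the first such $t$, all $Q_t$ belong to $U(P^0,R)$.
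\end{theorem}

The proof is given in Appendix \ref{AC}.
The maximization \eqref{Lam} becomes convex after the usual change of variables of fractional programming \cite{CC}.
Let $\Pi$ be the orthogonal projection onto the tangent space of $\cM$.
Within the affine hull, $K_t$ is defined by inequalities $P[g]\ge0$, where $g$ runs over the indicator functions of points and $h_1-1,\ldots,h_{t-1}-1$.
An ellipsoid with center $c$ and positive definite shape matrix $B$ lies in $K_t$ if and only if $\|B\Pi g\|_2\le c[g]$ for all these $g$.
Put $v=sc$ and $Z=sB$ with $0<s\le1/w(c)$.
Up to an additive constant, \eqref{Lam} is the maximization of the concave function $\log\det Z+d\log s$ subject to
\[
\|Z\Pi g\|_2\le v[g],\quad v[1]=s,\quad v[f_i]=sa_i,\quad
\epsilon s+\sum_xv(x)\log\frac{v(x)}{sA(x)}\le1 .
\]
This convex program has $O(d^2)$ free variables and does not call $\Psi$.
Theorem \ref{T2} needs only a feasible point that is optimal within $(\epsilon/12)^2$.

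\subsection{Optimality of the convergence speed}
The next theorem shows that no deterministic algorithm has a better order, even for convex objective functions.

\begin{theorem}\label{T3}
Fix $\cM$, $P^{(1)}\in\cM$, $\gamma>0$ and $\delta\in(0,1]$. Put $m:=\min_xP^{(1)}(x)$.
Consider a deterministic algorithm that evaluates $\Psi$ at $T$ adaptively chosen points and outputs $P_f\in\cM$, and put $L:=\lceil(T+1)/d\rceil$.
Then there are a continuous $\Psi$ with $0\le D_\Psi(P\|Q)\le\gamma D(P\|Q)$ for all $P,Q\in\cM$, and a global minimizer $P^0\in\cM$ of $\cG$ with $D(P^0\|P^{(1)})\le\delta$, such that
\[
\cG(P_f)-\cG(P^0)\ge\frac{\gamma\delta m^2}{11\,d^2L}\,64^{-L}.
\]
\end{theorem}

The proof is given in Appendix \ref{AD}.
It adapts the resisting oracle of \cite{NY} and the local smoothing of \cite{GN}.
By Theorems \ref{T1} and \ref{T3}, the optimal number of evaluations of $\Psi$ under (A1) and (A2) is $\Theta(d\log(1/\epsilon))$ as $\epsilon\to0$.
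This holds for every mixture family and every initial value, with universal constants.

\section{em problem}\label{S3}
Let $\cE$ be an exponential family on $\cX$, and let $\Gamma^{(m)}_\cE[P]:=\argmin_{Q\in\cE}D(P\|Q)$.
As in \cite{H}, choose $\Psi[P]:=\log P-\log\Gamma^{(m)}_\cE[P]$ and $\gamma=1$.
Then $\cG(P)=\min_{Q\in\cE}D(P\|Q)$ and $J_1(P,Q)=D(P\|\Gamma^{(m)}_\cE[Q])$.
Thus $\cF$ is one em step, and (A1) holds everywhere.
In general, (A2) can hold only locally, which is the situation that our method is designed for.

In this problem, $d$ is often much larger than $\dim\cE$.
We show that the search can be carried out in the smaller dimension.
Let $\cV$ be the span of $1,f_1,\ldots,f_k$ and the sufficient statistics of $\cE$.
Complete $1,f_1,\ldots,f_k$ to a basis of $\cV$ by $g_1,\ldots,g_p$, so that $p\le\dim\cE$.
An $e$-projection multiplies a distribution by the exponential of a combination of $1,f_1,\ldots,f_k$.
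Since $A=\cF[Q_0]$, it follows that
\begin{equation}\label{inV}
\log(\cF[Q]/A)\in\cV\qquad\text{for all }Q\in\cM .
\end{equation}
If $p=0$, the map $\cF$ is constant. We assume $p\ge1$.

Put $\pi(P):=(P[g_j])_{j=1}^p$.
The polytope $\pi(\bM)\subset\mathbb R^p$ has interior $\pi(\cM)$.
The mean map of a minimal exponential family on a finite set is a diffeomorphism onto the interior of the convex hull of the values of its statistic \cite[Chapter 3]{Brown}.
Hence each $\eta\in\pi(\cM)$ determines a unique $Q^\eta\in\cM$ with $\pi(Q^\eta)=\eta$ and $\log(Q^\eta/A)\in\cV$, and $Q^\eta$ is smooth in $\eta$.
Define the convex function
\[
\tilde w(\eta):=\epsilon+\min\{D(P\|A)\mid P\in\bM,\ \pi(P)=\eta\}.
\]

We modify Algorithm \ref{AL} as follows.
Start from $K_1:=\pi(\bM)$.
Let $\eta_t$ be the center of an ellipsoid in $K_t$ that maximizes \eqref{Lam}, with $(p,\tilde w)$ in place of $(d,w)$.
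Put $Q_t:=Q^{\eta_t}$ and $h_t:=\cF[Q_t]/Q_t$.
By \eqref{inV}, we have $\log h_t\in\cV$, so there is an affine function $\ell_t$ with $\ell_t(\pi(P))=P[\log h_t]$ on $\bM$.
Set $K_{t+1}:=\{\eta\in K_t\mid\ell_t(\eta)\ge\ell_t(\eta_t)\}$.

\begin{theorem}\label{T4}
Assume $P^0\in\cM$, (A2) and $R\le\delta$. Put $W:=(R+\log|\cX|)/\min_xP^0(x)$.
The modified algorithm satisfies $\cG(P_f)-\cG(P^0)<\epsilon$ whenever
\[
T>64\,p\log\big[(1+W/\epsilon)(1+R/\epsilon)^2\big].
\]
\end{theorem}

The proof is given in Appendix \ref{AC}.
Thus each further digit of accuracy costs $O(\dim\cE)$ em steps, even when the Hessian of $\cG$ at $P^0$ is singular.

\section{Mixture family of quantum states}\label{S4}
Following \cite{HL}, let $\cM$ be a $d$-dimensional set of positive definite density matrices defined by linear constraints.
Now $D$ is the quantum relative entropy, $\Psi[Q]$ is Hermitian, and $P[f]$ means $\Tr Pf$.
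The definitions of $\cF$, $\mathcal C$ and (A0)--(A2) are unchanged.
In Algorithm \ref{AL}, we use
\[
h_t:=\int_0^\infty(Q_t+sI)^{-1}\cF[Q_t](Q_t+sI)^{-1}ds .
\]

\begin{theorem}\label{T5}
In this setting, Theorem \ref{T1} holds with $2R^2$ replaced by $R(1+R)$ in \eqref{main} and \eqref{count}.
\end{theorem}

The proof is given in Appendix \ref{AB}.
Unlike the exponential bounds for the original iteration in \cite{RISB,HanLi}, this bound needs neither a curvature condition nor a positive definite optimizer.

\section{Conclusion}
Under the local conditions (A1) and (A2), we have replaced the error bound of order $1/T$ by one of the form $e^{-\Theta(T/d)}$, and we have shown that this exponent is optimal up to a constant factor.
The improvement concerns the number of evaluations of $\Psi$ and of $e$-projections.
Each iteration also computes a center, so the method is most useful when high accuracy is required or when $\Psi$ is expensive.

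Several questions remain.
Our upper and lower bounds do not determine the best error when $T=O(d\log d)$.
Theorem \ref{T3} does not cover randomized algorithms.
It would also be useful to find a cheaper center with the property in Lemma \ref{L2}.

\appendix
\section{A lemma on inscribed ellipsoids}\label{AA}
Let $K\subset\mathbb R^p$ be a $p$-dimensional polytope.
Let $w:K\to[\epsilon,\infty)$ be convex, and differentiable in the interior of $K$.
Put $\Lambda(E):=\log\vol E-2p\log w(c(E))$.
The ellipsoids in $K$ whose volume is at least a given positive number form a compact family with interior centers.
Since $w\ge\epsilon$, the maximum $\Lambda^*(K)$ is attained.
The following lemma is a weighted form of the arguments in \cite{John,TKE}.

\begin{lemma}\label{L3}
Let $E$ be a maximizer with center $c$, and let $\|\cdot\|_E$ be the norm with unit ball $E-c$.
\begin{description}
\item[(a)] $\langle\nabla w(c),c-y\rangle\le w(c)/2$ for all $y\in K$.
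\item[(b)] If $E'\subset K$ and $\Lambda(E')\ge\Lambda^*(K)-\tau$ with $\tau\le1/64$, then $\|c(E')-c\|_E\le4\sqrt\tau$.
\item[(c)] If the boundary of a closed half-space $H$ contains a point $y$ with $\|y-c\|_E\le1/6$, then $\Lambda^*(K\cap H)\le\Lambda^*(K)-1/64$.
\end{description}
\end{lemma}
\begin{proof}
\textbf{Step 1:} We derive the optimality conditions and (a).
Choose affine coordinates in which $E$ is the Euclidean unit ball and $c=0$.
Write $K=\{y\mid\langle u_i,y\rangle\le b_i\}$ with unit vectors $u_i$.
Every ellipsoid has the form $c'+SE$ with $S$ symmetric and positive definite.
It lies in $K$ if and only if $\|Su_i\|+\langle u_i,c'\rangle\le b_i$ for all $i$.
At the maximizer $(c',S)=(0,I)$ of $\log\det S-2p\log w(c')$, the direction $(0,-I)$ strictly decreases all constraints.
Hence the Karush-Kuhn-Tucker conditions hold.
They give multipliers $\mu_i>0$, indexed by some of the constraints with $b_i=1$, such that
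\begin{equation}\label{KKT}
\sum_i\mu_iu_iu_i^{\top}=I,\qquad\sum_i\mu_iu_i=-\frac{2p\,\nabla w(0)}{w(0)} .
\end{equation}
Taking the trace gives $\sum_i\mu_i=p$.
For $y\in K$, we obtain $-\langle\nabla w(0),y\rangle=\frac{w(0)}{2p}\sum_i\mu_i\langle u_i,y\rangle\le w(0)/2$, which is (a).

\textbf{Step 2:} We estimate a nearly optimal ellipsoid.
Let $E'=c'+SE$ be as in (b), and let $s_1,\ldots,s_p$ be the eigenvalues of $S$.
Put $y_i:=1-\langle u_i,c'\rangle$, so that $y_i\ge\|Su_i\|\ge u_i^\top Su_i>0$.
By \eqref{KKT} and the convexity of $w$,
\[
\omega:=\frac{p+\sum_i\mu_iy_i}{2p}=1+\frac{\langle\nabla w(0),c'\rangle}{w(0)}\le\frac{w(c')}{w(0)} .
\]
Thus the assumption on $E'$ implies $\sum_j\log s_j\ge2p\log\omega-\tau$.
Also, \eqref{KKT} and Jensen's inequality give
\[
\sum_js_j=\sum_i\mu_iu_i^\top Su_i\le\sum_i\mu_iy_i,\qquad
\sum_j\log s_j=\sum_i\mu_iu_i^\top(\log S)u_i\le\sum_i\mu_i\log y_i .
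\]
Therefore each of the two weighted families $(\nu,z)=(1,s_j)_j$ and $(\nu,z)=(\mu_i,y_i)_i$ satisfies
\[
\sum\nu=p,\qquad\sum\nu z\le2p\omega-p,\qquad\sum\nu\log z\ge2p\log\omega-\tau .
\]
With $\psi(z):=z-1-\log z\ge(\sqrt z-1)^2$, these relations yield
\[
\sum\nu\big(\psi(z/\omega)+\psi(1/\omega)\big)\le\tau .
\]
In particular, $(\omega^{-1/2}-1)^2\le\tau$, so that $\sqrt\omega\le8/7$. Hence, for both families,
\[
\sum\nu(\sqrt z-1)^2\le2\sum\nu\big((\sqrt z-\sqrt\omega)^2+(\sqrt\omega-1)^2\big)\le2\omega\tau\le\theta^2,
\]
where $\theta:=\frac87\sqrt{2\tau}\le\sqrt2/7$.

\textbf{Step 3:} We deduce (b) and (c).
The first family gives $s_j\ge(1-\theta)^2$ for all $j$.
Since $y_i\le1+\|c'\|$, the second family and \eqref{KKT} give
\[
\|c'\|^2=\sum_i\mu_i(y_i-1)^2\le\theta^2\big(\sqrt{1+\|c'\|}+1\big)^2 .
\]
This means $\sqrt{1+\|c'\|}-1\le\theta$.
Hence $\|c'\|\le2\theta+\theta^2\le4\sqrt\tau$, which is (b).

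Moreover, $E'$ contains the ball around $0$ with radius $(1-\theta)^2-\|c'\|\ge1-4\theta>1/6$.
The point $y$ in (c) is therefore interior to $E'$, and $E'\not\subset H$.
Taking $\tau=1/64$ proves (c).
\end{proof}

\section{Proofs of Theorems \ref{T1} and \ref{T5}}\label{AB}
Since $\rho^T\le e^{-T/(2.2(d+1))}$, each of (i) and (ii) implies \eqref{count}.
It remains to prove (ii) when $\Delta(Q_0)\ge\epsilon$ and either $\cG(P_f)\ge\cG(P^0)$ or (A0) holds.

\medskip\noindent\textbf{Step 1:} We show that the algorithm stays in the neighborhood.
Lemma \ref{L1} with $Q=Q_0$ gives
\begin{equation}\label{slack}
\epsilon\le\Delta(Q_0)\le R,\qquad w(P^0)=\epsilon+D(P^0\|A)\le R .
\end{equation}
Suppose that $P^0\in K_t$, which is true for $t=1$.
Lemma \ref{L2} and \eqref{slack} give $D(P^0\|Q_t)\le R$.
Thus Lemma \ref{L1} applies to $Q_t$, and
\begin{equation}\label{margin}
P^0[\log h_t]\ge\Delta(Q_t)\ge0 .
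\end{equation}
Here the last inequality follows from $\cG(P_f)\ge\cG(P^0)$ or from (A0).
Hence $D(P^0\|\cF[Q_t])\le R$.
Jensen's inequality gives $P^0[h_t]\ge1$, that is, $P^0\in K_{t+1}$.
By induction, the first claim of (ii) and \eqref{margin} hold for all $t\le T$.

Put $\Delta:=\min_{0\le t\le T}\Delta(Q_t)=(\cG(P_f)-\cG(P^0))/\gamma$.
If $\Delta=0$, then \eqref{main} is trivial. We assume $\Delta>0$.

\medskip\noindent\textbf{Step 2:} We show that a volume decreases geometrically.
In the $(d+1)$-dimensional linear span of $\cM$, define
\[
C_t:=\{sP\mid P\in K_t,\ 0\le s\le1/w(P)\}.
\]
This compact set is convex, because $sP\mapsto s\,w(P)$ is the perspective of a convex function.
The volume element is a constant times $s^d\,ds\,dP$.
Hence the centroid of $C_t$ is a positive multiple of
\[
\int_{K_t}\int_0^{1/w(P)}sP\,s^d\,ds\,dP=\frac1{d+2}\int_{K_t}P\,w(P)^{-(d+2)}dP,
\]
and so of $Q_t$.
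We have $C_{t+1}=\{v\in C_t\mid v[h_t-1]\ge0\}$.
The linear function $v\mapsto v[h_t-1]$ vanishes at the centroid, and it is nonzero because $P^0[h_t]\ge e^\Delta>1$.
Gr\"unbaum's theorem \cite{Gr} states that each side of a hyperplane through the centroid of a convex body contains at least the fraction $1/e$ of its volume.
Therefore
\begin{equation}\label{vol}
\vol C_{T+1}\le(1-1/e)^T\vol C_1 .
\end{equation}

\medskip\noindent\textbf{Step 3:} We prove the inclusion
\begin{equation}\label{incl}
(1-\lambda)\frac{P^0}{R}+\lambda C_1\subset C_{T+1}
\end{equation}
for $\lambda:=\Delta\epsilon/(R^2+\Delta\epsilon)$.
By \eqref{slack}, we have $P^0/R\in C_1$.
Hence the left side lies in $C_1$, and only the cuts need to be checked.
Take $sP\in C_1$. The case $s=0$ follows from Step 1, so let $s>0$.
The point $(1-\lambda)P^0/R+\lambda sP$ is a positive multiple of
\[
\tilde P:=\frac{P^0+\alpha P}{1+\alpha},\qquad\alpha:=\frac{\lambda Rs}{1-\lambda}=\frac{\Delta\epsilon s}{R}.
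\]
The Hellinger distance $H(P,Q):=\|\sqrt P-\sqrt Q\|_2$ satisfies $H(P,Q)^2\le D(P\|Q)$.
The triangle inequality through $A$, \eqref{slack}, and the Cauchy-Schwarz inequality give
\[
H(P,P^0)^2\le\big(\sqrt{D(P\|A)}+\sqrt{R-\epsilon}\big)^2
\le\big(D(P\|A)+\epsilon\big)\Big(1+\frac{R-\epsilon}{\epsilon}\Big)=\frac{R\,w(P)}{\epsilon}.
\]
Next, we bound $D$ by the $\chi^2$-divergence and use the pointwise inequality $(\sqrt{P^0}+\sqrt P)^2\le(P^0+\alpha P)(1+1/\alpha)$.
Summing over the support of $\tilde P$, we obtain
\[
D(P^0\|\tilde P)\le\sum_x\frac{\alpha^2(P^0(x)-P(x))^2}{(1+\alpha)(P^0(x)+\alpha P(x))}
\le\alpha H(P,P^0)^2\le\Delta\,s\,w(P)\le\Delta .
\]
Jensen's inequality on the support of $P^0$ and \eqref{margin} now give
\[
\log\tilde P[h_t]\ge P^0[\log h_t]-D(P^0\|\tilde P)\ge0\qquad(1\le t\le T).
\]
This proves \eqref{incl}.

\medskip\noindent\textbf{Step 4:} We compare the volumes.
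By \eqref{vol} and \eqref{incl}, we have $\lambda^{d+1}\le(1-1/e)^T$, that is, $\lambda\le\rho^T$.
By \eqref{slack}, we have $\Delta\epsilon\le R^2$, so that $\lambda\ge\Delta\epsilon/(2R^2)$.
This gives \eqref{main} and completes the proof of Theorem \ref{T1}.

\medskip\noindent\textbf{Step 5:} We treat quantum states.
The identity \eqref{Pyth} remains true, because $\log\cF[Q]-\log Q+\Psi[Q]/\gamma$ is a linear combination of $I$ and the constraint matrices.
The identity \eqref{three} and the convexity of $D$ in each argument also remain true.
Hence Lemmas \ref{L1} and \ref{L2} hold with the same proofs, where $\log(\cF[Q]/Q)$ is read as $\log\cF[Q]-\log Q$.

The matrix $h_t$ is positive, and $\Tr Q_th_t=\Tr\cF[Q_t]=1$.
Also, $h_t-I$ is the derivative of the matrix logarithm at $Q_t$ in the direction $\cF[Q_t]-Q_t$.
The operator concavity of the logarithm gives $h_t-I\ge\log\cF[Q_t]-\log Q_t$.
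Therefore $P^0[h_t-I]\ge\Delta(Q_t)$ whenever $Q_t\in U(P^0,\delta)$.
With this inequality in place of Jensen's inequality, Steps 1 and 2 go through.

In Step 3, choose $\lambda:=\Delta\epsilon/(R+\Delta\epsilon)$.
Then $\alpha=\lambda Rs/(1-\lambda)=\Delta\epsilon s\le\Delta$, because $s\le1/\epsilon$.
Hence $(P^0+\alpha P)[h_t-I]\ge\Delta-\alpha\ge0$, and \eqref{incl} holds.
Since $\lambda\ge\Delta\epsilon/(R+R^2)$, the argument of Step 4 proves Theorem \ref{T5}. \qed

\section{Proofs of Theorems \ref{T2} and \ref{T4}}\label{AC}
We suppose that $\Delta(Q_t)\ge\epsilon$ for $t=0,\ldots,T$, and derive an upper bound on $T$ that contradicts the assumption.
The relations \eqref{slack} hold as before.

\medskip\noindent\textbf{Step 1:} We analyze one iteration in Theorem \ref{T2}.
Suppose that $P^0\in K_t$.
Let $E$ be an exact maximizer for $K_t$, with center $c$.
Lemma \ref{L3}(a) with $y=P^0$ and \eqref{three} give
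\[
D(P^0\|c)\le D(P^0\|A)-D(c\|A)+w(c)/2\le R-\epsilon/2 .
\]
Lemma \ref{L3}(b) gives $\|Q_t-c\|_E\le\epsilon/3\le1/6$.
Hence $Q_t=(1-\epsilon/3)c+(\epsilon/3)P$ for some $P\in E\subset\bM$, and
\[
D(P^0\|Q_t)\le D(P^0\|c)-\log(1-\epsilon/3)\le R .
\]
Lemma \ref{L1} now yields $P^0[h_t]\ge e^\epsilon$.
Thus $P^0\in K_{t+1}$, and the cut is a proper half-space with $Q_t$ on its boundary.
By induction and Lemma \ref{L3}(c),
\begin{equation}\label{drop}
\Lambda^*(K_{T+1})\le\Lambda^*(K_1)-T/64 .
\end{equation}
The bound $D(P^0\|Q_t)\le R$ used $\Delta(Q_s)\ge\epsilon$ only for $s<t$.
This proves the last claim of Theorem \ref{T2}.

\medskip\noindent\textbf{Step 2:} We bound $\Lambda^*(K_{T+1})$ from below.
Put $\lambda:=\epsilon/(1+\epsilon)$.
Since $h_t>0$ and $(1-\lambda)e^\epsilon\ge1$, we have $(1-\lambda)P^0+\lambda K_1\subset K_{T+1}$.
Let $E^*$ be a maximizer for $K_1$, with center $c^*$.
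The ellipsoid $(1-\lambda)P^0+\lambda E^*$ lies in $K_{T+1}$.
By convexity and \eqref{slack}, the value of $w$ at its center is at most $R+w(c^*)\le(1+R/\epsilon)w(c^*)$.
Hence
\begin{equation}\label{floor}
\Lambda^*(K_{T+1})\ge\Lambda^*(K_1)-d\log\big[\lambda^{-1}(1+R/\epsilon)^2\big].
\end{equation}
Together with \eqref{drop}, this contradicts the assumption on $T$ in Theorem \ref{T2}.

\medskip\noindent\textbf{Step 3:} We prove \eqref{drop} in the setting of Theorem \ref{T4}.
Fix $\eta\in\pi(\cM)$.
For $P\in\bM$, the quantity $P[\log(Q^\eta/A)]=D(P\|A)-D(P\|Q^\eta)$ is an affine function of $\pi(P)$.
This affine function is at most $\tilde w-\epsilon$, and its value at $\eta$ is $D(Q^\eta\|A)$.
It follows that $\tilde w(\eta)=\epsilon+D(Q^\eta\|A)$.
Thus $\tilde w$ is smooth on $\pi(\cM)$, and the affine function is the tangent plane of $\tilde w-\epsilon$ at $\eta$:
\[
P[\log(Q^\eta/A)]=\tilde w(\eta)-\epsilon+\langle\nabla\tilde w(\eta),\pi(P)-\eta\rangle .
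\]
Put $\eta^0:=\pi(P^0)$, and suppose that $\eta^0\in K_t$.
Lemma \ref{L3}(a) gives $P^0[\log(Q_t/A)]\ge\tilde w(\eta_t)/2-\epsilon\ge-\epsilon/2$.
Hence $D(P^0\|Q_t)\le R$ by \eqref{slack}.
Lemma \ref{L1} yields
\[
\ell_t(\eta^0)\ge\epsilon>0\ge-D(Q_t\|\cF[Q_t])=\ell_t(\eta_t).
\]
So $\eta^0\in K_{t+1}$ and the cut is proper.
Induction and Lemma \ref{L3}(c) give \eqref{drop}.

\medskip\noindent\textbf{Step 4:} We complete the proof of Theorem \ref{T4}.
Lemma \ref{L1} also gives $D(P^0\|\cF[Q_t])\le R$.
Hence $-P^0(x)\log\cF[Q_t](x)\le R+\log|\cX|$ for every $x$, and $\log h_t\ge\log\cF[Q_t]\ge-W$.
Thus $\ell_t\ge-W$ on $K_1$.
With $\lambda:=\epsilon/(W+\epsilon)$, every $\ell_t$ is nonnegative on $(1-\lambda)\eta^0+\lambda K_1$, so this set lies in $K_{T+1}$.
Since $\tilde w(\eta^0)\le R$, the argument of Step 2 gives \eqref{floor} with this $\lambda$ and with $p$ in place of $d$.
Together with \eqref{drop}, this contradicts the assumption on $T$. \qed

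\section{Proof of Theorem \ref{T3}}\label{AD}
\textbf{Step 1:} We reduce the problem to a Euclidean one.
Let $e_1,\ldots,e_d\in\mathbb R^{\cX}$ be an orthonormal basis of the tangent space of $\cM$, and put $P_y:=P^{(1)}+\sum_iy_ie_i$.
For a convex function $F$ on $\mathbb R^d$ with $1$-Lipschitz gradient, define
\[
g_y:=\sum_i\partial_iF(y)\,e_i,\qquad\Psi[P_y]:=\gamma\big(F(y)+g_y-P_y[g_y]\big).
\]
Then $\Psi$ is continuous, $\cG(P_y)=\gamma F(y)$, and
\[
D_\Psi(P_{y'}\|P_y)=\gamma\big(F(y')-F(y)-\langle\nabla F(y),y'-y\rangle\big)\in\big[0,\tfrac\gamma2\|y'-y\|_2^2\big].
\]
By Pinsker's inequality, this is at most $\gamma D(P_{y'}\|P_y)$.
The value $\Psi[P_y]$ is determined by $y$, $F(y)$ and $\nabla F(y)$.

\medskip\noindent\textbf{Step 2:} We construct the answers.
Put $N:=dL$.
Regard the output as query number $T+1$, and append arbitrary queries to obtain $y^1,\ldots,y^N$.
Set
\[
r:=m\sqrt{\delta/d},\qquad r_j:=4^{-j}r,\qquad\kappa:=8^{-L}r/(3N),\qquad z^0:=0 .
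\]
Query $n$ belongs to stage $j=\lceil n/d\rceil$.
Stage $j$ determines a vector $z^j$, one coordinate at a time.
Among the coordinates not yet used in this stage, let $i_n$ maximize $|y^n_i-z^{j-1}_i|$.
Choose $z^j_{i_n}=z^{j-1}_{i_n}\pm r_j$ so that $|y^n_{i_n}-z^j_{i_n}|=|y^n_{i_n}-z^{j-1}_{i_n}|+r_j$.
Define
\begin{gather*}
\varphi_n(y):=2^{-j}\big(|y_{i_n}-z^j_{i_n}|-r_j/3\big)-n\kappa,\qquad
\Phi_n:=\max(0,\varphi_1,\ldots,\varphi_n),\\
F_n(y):=\min_u\big\{\kappa\Phi_n(u)+\tfrac12\|u-y\|_2^2\big\}.
\end{gather*}
We answer query $n$ according to $F=F_n$.
As a Moreau envelope, $F_n$ is convex and has the $1$-Lipschitz gradient $y-u(y)$, where $u(y)$ is the minimizer.
Since $\Phi_n$ is $\frac12$-Lipschitz,
\begin{equation}\label{Mor}
\|u(y)-y\|_2\le\kappa/2,\qquad F_n(y)\ge\kappa\Phi_n(y)-\kappa^2/8 .
\end{equation}

\medskip\noindent\textbf{Step 3:} We show that all answers agree with $F_N$.
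Let $n$ belong to stage $j$, and put $b:=\|y^n-z^j\|_\infty\ge r_j$.
By the choice of $i_n$, every coordinate $i$ used later in this stage has $|y^n_i-z^j_i|\le|y^n_{i_n}-z^j_{i_n}|$.
So $b$ is attained at a coordinate used in this stage no later than query $n$, and
\begin{equation}\label{high}
\Phi_n(y^n)\ge2^{-j}(b-r_j/3)-n\kappa\ge\tfrac23\,8^{-L}r-N\kappa=N\kappa .
\end{equation}
For $n'>n$, we claim that $\varphi_{n'}(y^n)\le2^{-j}(b-r_j/3)-n'\kappa$.
This is immediate when $n'$ belongs to stage $j$.
For a later stage $j'$, it follows from $\|z^{j'}-z^j\|_\infty\le r_j/3$ and $\frac12(b+r_j/3)\le b-r_j/3$.

Hence $\varphi_{n'}(y^n)\le\Phi_n(y^n)-\kappa$ for all $n'>n$, and $\Phi_N=\Phi_n$ on the ball of radius $\kappa$ around $y^n$.
By \eqref{Mor}, the minimizer defining $F_n(y^n)$ is interior to this ball.
It is thus a local, and by convexity global, minimizer in the definition of $F_N(y^n)$.
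So $F_N$ and $F_n$ have the same value and gradient at $y^n$.

\medskip\noindent\textbf{Step 4:} We evaluate the error for $F=F_N$.
Since $\|z^L-z^j\|_\infty\le r_j/3$ for all $j$, we have $\Phi_N(z^L)=0$.
Hence $F_N(z^L)=0=\min F_N$.
Put $P^0:=P_{z^L}$.
From $\|z^L\|_2\le\sqrt d\,r/3=m\sqrt\delta/3$, we obtain $P^0\in\cM$ and $D(P^0\|P^{(1)})\le\|z^L\|_2^2/m\le\delta$.
Finally, \eqref{Mor} and \eqref{high} give
\[
\cG(P_f)-\cG(P^0)=\gamma F_N(y^{T+1})\ge\tfrac78\gamma N\kappa^2
=\frac{7\gamma\delta m^2}{72\,d^2L}\,64^{-L},
\]
which implies the claim. \qed

\end{document}
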